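# Positive and Unlabeled Examples versus Classification Noise: an All-or-Nothing Theorem for Circuit Learners

Claude

*Autonomous unpublished manuscript*

**Abstract.** Denis showed that efficient learning under classification noise implies efficient learning from positive and unlabeled examples, and left open whether the latter model is weaker than the PAC model. We prove two converses to his reduction.

The first concerns polynomial-size circuit learners and arbitrary families of targets and distributions that are closed under change of the class proportions. Without any unproved assumption, we show that the three models either coincide or are pairwise distinct. In this setting, unlabeled examples can always replace negative ones if and only if every learnable problem tolerates classification noise.

The second concerns the original distribution-free model. We give one class, learnable from positive examples alone, with the following property. If its complement is learnable from positive and unlabeled examples, then for some constant $K$, no PAC learnable class has an efficiently samplable source of instances that is hard on average to learn with error $K\eta$ under noise of rate $\eta\ge 1/\mathrm{poly}$.

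## 1 Introduction

In many applications a learner sees positive and unlabeled examples, but no negative ones. Denis ([Den98]) formalized this situation within the model of Valiant ([Val84]). He proved

$$CPCN\subseteq POSEX\subseteq PAC,$$

where the three sets consist of the classes learnable in polynomial time from examples with class-dependent label noise, from positive and unlabeled examples, and from correctly labeled examples. He left open whether the second inclusion is strict.

The question is computational, since every class of finite VC dimension can be learned from few positive and unlabeled examples ([LLYL02], [MB25]). The general efficient methods ([Den98], [DGL05]) go through statistical queries ([Kea93]) or noise tolerance ([AL88]). This seems wasteful, because the positive examples are free of noise. Parities, for instance, are in $POSEX$, although they are believed to be hard under noise ([BFKL93], [BKW03]). One might therefore hope for a general way of dispensing with negative examples that leaves the problem of noise untouched. We show that, in two precise senses, there is none.

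In section 4, a learning problem is any family of pairs (target, distribution) closed under change of the class proportions, and learners are polynomial-size circuits. Theorem 1 states that the following are then equivalent:

- the second inclusion is an equality;
- the first inclusion is an equality;
- both are equalities;
- learnability from positive and unlabeled examples is preserved by complementation.

Thus, in this setting, the hypothesis that noise is sometimes harmful is both necessary and sufficient for negative examples to be sometimes indispensable.

The problems constructed in section 4 restrict the distribution. In section 5 we return to the definitions of [Den98], with all distributions, uniform algorithms and hypotheses in the class. We define a class $\mathcal G$ of sets in which a few members determine all the larger ones. Theorem 2 shows that a learner for the complement of $\mathcal G$ from positive and unlabeled examples would rule out average-case hardness, at noise rate $\eta\ge1/\mathrm{poly}$ and error $O(\eta)$, for every PAC learnable class. For reliably learnable classes, such as parities, it would rule out unpredictability at all noise rates up to $1/2-1/\mathrm{poly}$. We do not obtain an exact equivalence in this model.

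Specific algebraic assumptions already give conditional separations. The hardness of learning parity with noise (LPN) separates $CPCN$ from $POSEX$, and the subspace assumption of [DKL09] essentially postulates that complements of subspaces are not in $POSEX$. Our reductions start from an arbitrary noise-intolerant problem and use no algebraic structure. To our knowledge, no reduction of this kind was known. A related comparison, between two adversarial noise models, appears in [BHMS25].

Several tools are borrowed. Hiding a key in the examples is a classical device ([DGR99]), and section 5 builds on Blum's one-way sequences ([Blu94], see also [Bun20]). We use the minimax theorem as in [Imp95], boosting as in [TTV09], and a variant of Levin's proof of the XOR lemma ([GNW95]). Writing clean data as a signed mixture of noisy data is the idea behind unbiased loss estimators ([NDRT13]).

## 2 Preliminaries

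Let $X_n=\{0,1\}^n$. A *concept* is a function $f:X_n\to\{-1,1\}$, and its *complement* is $-f$. For a distribution $\mu$ on $X_n$, let $\mu(f)$ be the probability that $f=1$, and let $\mu_f$ be $\mu$ conditioned on this event. We write $\langle g,h\rangle=\mathbb E_\mu[gh]$ and $err(h)=\mu(h\ne f)$.

**Definition 1.** *Each of the following oracles returns independent examples.*

- *The positive oracle returns $x\sim\mu_f$. It is used only when $\mu(f)>0$.*
- *The unlabeled oracle returns $x\sim\mu$.*
- *$EX^{\eta_+,\eta_-}(f,\mu)$ returns $(x,y)$, where $x\sim\mu$ and $y$ differs from $f(x)$ with probability $\eta_+$ if $f(x)=1$, and $\eta_-$ otherwise.*
- *$EX_\theta(f,\mu)$ is the case $\eta_+=\eta_-=(1-\theta)/2$, so that $\mathbb E[y\mid x]=\theta f(x)$. Its examples are called clean if $\theta=1$ and blank if $\theta=0$.*

The sets $PAC$, $POSEX$ and $CPCN$ are those of [Den98]. The learner receives, respectively, clean examples, positive and unlabeled examples, or examples with unknown noise rates $\eta_\pm\le1/2-\gamma$. For every target in the class and every distribution, it must output a hypothesis in the class with error at most $\epsilon$, with probability at least $1-\delta$. Its time is polynomial in $n$, $size(f)$, $1/\epsilon$, $1/\delta$ and, in the noisy case, $1/\gamma$.

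**Definition 2.** *A **learning problem** is a set $\Pi$ of pairs $(f,\mu)$ with the following property: if $(f,\mu)\in\Pi$ and $0<\mu(f)<1$, then $(f,\alpha\mu_f+(1-\alpha)\mu_{-f})\in\Pi$ for all $0<\alpha<1$. Its complement is obtained by negating the concepts.*

*A **circuit learner** gives, for all integer values of $n,1/\epsilon,1/\delta$ (and $1/\gamma$), a randomized circuit of polynomial size which reads examples and outputs a hypothesis circuit. We denote by $PAC^*$, $POSEX^*$ and $CPCN^*$ the sets of problems having a successful circuit learner in the three models.*

The sets $PAC^*$ and $CPCN^*$ are closed under complement, and so are $PAC$ and $CPCN$. The proof in [Den98] also gives

$$CPCN^*\subseteq POSEX^*\subseteq PAC^*.\tag{1}$$

For the first inclusion, return a positive example labeled $1$ with probability $2/3$, and an unlabeled example labeled $-1$ otherwise. This is a noisy oracle with $\eta_+\le1/3$ and $\eta_-=0$ for $\nu=\frac23\mu_f+\frac13\mu$. The pair $(f,\nu)$ is in the problem and $\mu\le3\nu$. For the second inclusion, filter out the negative examples, or output $-1$ if the positive ones are too rare.

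If $\eta_\pm\le1/2-\gamma$, every hypothesis $h$ with values $\pm1$ satisfies

$$4\gamma\,err(h)\le \mathbb E[yf(x)]-\mathbb E[yh(x)]\le2\,err(h).\tag{2}$$

Hence the three sets in (1) coincide if $NP\subseteq P/poly$: one can then find the small circuit that best fits the noisy labels. They do not all coincide if LPN is hard for circuits.

Biased coins are implemented with exponentially small rounding errors, which we ignore.

## 3 Can noisy examples play the role of unlabeled ones?

A noisy example is a mixture:

$$EX_\theta=\theta\cdot\text{clean}+(1-\theta)\cdot\text{blank}.\tag{3}$$

Regard a labeled pair $(x,y)$ as a point of a new domain. Call the blank pairs positive and the clean pairs negative. Then $EX_\theta$ is the unlabeled oracle, and positive examples are obtained by tossing a coin for the label. What is missing is exactly the negative examples.

This is not yet a learning problem. Half of the blank pairs are correctly labeled by chance, so no concept separates the two kinds. We could attach to each pair a tag encrypting its kind, under a key that can be recovered from clean examples. But the argument is then circular. The tags hide which pairs are clean only if the key is secret, and the key is secret only if the clean pairs are hidden.

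We break this circle with a chain of independent targets. The clean examples of one target decrypt the tags attached to examples of other targets, in an order without cycles. The tags can then be erased one link at a time. At the end nothing distinguishes a negative point from a positive one, so the behavior of the learner must have changed at some link.

To observe this change we need a test that uses no negative example. After a learner has output $h$, draw one more unlabeled example $u$ and one more positive example $x$, and define the *score*

$$V=\mathbf 1[h(u)=-1]-2\cdot\mathbf 1[h(x)=-1]\in[-2,1].$$

**Proposition 1.**

1. *If the oracles are those of a pair $(f,\mu)$ with $p\le1-\mu(f)\le1/2$, and the learner succeeds on this pair with $\epsilon,\delta\le p/20$, then $\mathbb EV\ge p/2$.*
2. *If the positive and unlabeled oracles sample any distributions $P$ and $U$ with $U\le2P$ pointwise, then $\mathbb EV\le0$.*

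*Proof.* If $err(h)\le\epsilon$, then $\mu(h=-1)\ge p-\epsilon$ and $\mu_f(h=-1)\le2\epsilon$. So $\mathbb EV\ge p-5\epsilon-3\delta\ge p/2$. In the second case, $\mathbb E[V\mid h]=U(h=-1)-2P(h=-1)\le0$. □

## 4 Learning problems and circuit learners

**Theorem 1.** *For learning problems and circuit learners (definition 2), the following statements are equivalent.*

1. *$POSEX^*=PAC^*$.*
2. *$CPCN^*=POSEX^*$.*
3. *$CPCN^*=PAC^*$.*
4. *$POSEX^*$ is closed under complement.*

The theorem follows from a transformation of individual problems.

**Proposition 2.** *For every $\Pi\in PAC^*$ there is a problem $\Pi'$, which has a circuit learner using negative examples alone, such that $\Pi'\in POSEX^*$ implies $\Pi\in CPCN^*$.*

We first define $\Pi'$. Let $k\ge n$ be an integer larger than a suitable absolute constant, and put

$$\theta=1/k,\qquad L=2k^7+1,\qquad J=k^9.$$

A *$k$-instance* is a triple $I=(f,\mu,\rho)$, where $(f,\mu)\in\Pi$ is defined on $X_n$ and $\rho:X_n\to[-1,1]$ is any function with $\langle\rho,f\rangle\ge k^{-3}$. A *$\rho$-example* is a pair $(x,z)$ with $x\sim\mu$, $z\in\{-1,1\}$ and $\mathbb E[z\mid x]=\rho(x)$.

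A *positive tag* for $I$ is a sequence of $L$ independent $\rho$-examples $(x_i,z_i)$, conditioned on $\sum_iz_if(x_i)>0$. By Hoeffding's inequality, this condition fails with probability at most $e^{-k}$. A *negative tag* is a positive tag with all the $z_i$ negated.

Let $I_j=(f_j,\mu_j,\rho_j)$, for $1\le j\le J+1$, be $k$-instances on $X_n$. A point of the new domain consists of a *layer* $j\le J$, a pair $(x,y)$ and a tag. We encode it, together with $n$ and $k$, by $n'$ bits, where $k\le n'\le J$. The new concept is

$$F\big(j,x,y,(x_i,z_i)_{i\le L}\big)=\operatorname{sign}\sum_{i\le L}z_if_{j+1}(x_i),$$

with value $1$ on all other strings. We define two distributions $P$ and $N$. Both choose layer $j<J$ with probability $2^{-j}$, and layer $J$ with the remaining probability.

- Under $P$, the pair is a blank example of $(f_j,\mu_j)$, and the tag is an independent positive tag for $I_{j+1}$.
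- Under $N$, the pair is a clean example of $(f_j,\mu_j)$, and the tag is an independent negative tag for $I_{j+1}$.

Thus $F=1$ on the support of $P$ and $F=-1$ on the support of $N$. The problem $\Pi'$ consists of all pairs $(F,\alpha P+(1-\alpha)N)$ obtained in this way, with $0<\alpha<1$.

**Lemma 1.** *A circuit learner which sees only examples from $N$ can achieve error at most $\epsilon$ under both $P$ and $N$.*

*Proof.* Let $s=\lceil\log_2(2/\epsilon)\rceil$. If $s\ge J$, the domain has at most $4/\epsilon$ points. It then suffices to declare negative exactly the points seen in a sample of polynomial size.

Otherwise each of the layers $2,\dots,s+1$ has weight at least $\epsilon/8$, and layer $j+1$ supplies clean examples of $(f_{j+1},\mu_{j+1})$. Use the learner for $\Pi$ to approximate these $s$ concepts with error $\epsilon/(4L)$, and substitute the hypotheses into the formula for $F$.

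Each point in a tag of layer $j$ has a distribution bounded by $2\mu_{j+1}$. So the error within each layer $j\le s$ is at most $\epsilon/2$, under $P$ and under $N$. The other layers have total weight at most $\epsilon/2$. □

The next lemma is the main step.

**Lemma 2.** *Suppose that $\Pi'\in POSEX^*$. There is a constant $c$ such that, for all large $k$ and all $n\le k$, some circuit WEAK of size at most $k^c$ has the following property. For every $k$-instance $(f,\mu,\rho)$ on $X_n$, given examples from $EX_\theta(f,\mu)$ and $\rho$-examples, WEAK outputs a circuit $\varphi:X_n\to[-1,1]$ with $\mathbb E\langle\varphi,\rho\rangle\ge k^{-c}$.*

*Proof.* Let $A$ be the learner for $\Pi'$ at length $n'$, with $\epsilon=\delta=\theta/20$. Running $A$ and computing its score takes at most $M=\mathrm{poly}(k)$ oracle calls.

A *predictor* is a deterministic circuit which reads examples from $EX_\theta$, $\rho$-examples and a point $x$, and returns a value $\varphi(x)\in[-1,1]$. Its *gain* on an instance is $\mathbb E\langle\varphi,\rho\rangle$. We first show that, for every finitely supported distribution $\mathcal D$ on $k$-instances, some predictor of size at most $S$ has average gain at least

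$$\beta=\frac{\theta}{12JLM}.$$

Here $S=\mathrm{poly}(k)$ does not depend on $\mathcal D$.

Draw $I_1,\dots,I_{J+1}$ independently from $\mathcal D$. For $0\le i\le J$, the experiment $H_i$ computes the score of $A$ with oracles $P$ and $(1-\theta)P+\theta N$, with one change: in the layers $j>i$, the examples drawn from $N$ receive positive tags.

The experiment $H_J$ is a legitimate run, so its expected score is at least $\theta/2$ by proposition 1. In $H_0$ all tags are positive. The law of a clean pair is at most twice the law of a blank pair, so the unlabeled distribution is at most $2P$, and the expected score is at most $0$.

Now drop the conditioning in the definition of the tags. This changes each expected score by at most $3Me^{-k}$. For large $k$, there is therefore an $i\ge1$ such that the expected score of $H_i$ exceeds that of $H_{i-1}$ by at least $\theta/(4J)$.

These two experiments differ only in the signs in the tags of the layer $i$ examples drawn from $N$. Switch these signs one position at a time, a position being an oracle call together with a coordinate of its tag. One of the $ML$ positions accounts for a difference of at least $3\beta$.

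Let $V(x,z)$ be the score in that intermediate experiment when $(x,z)$ is placed at that position. The pair is ignored if the call does not produce a layer $i$ example from $N$. Put

$$\varphi(x)=\tfrac13\big(V(x,-1)-V(x,1)\big)\in[-1,1].$$

For a $\rho_{i+1}$-example $(x,z)$ we get

$$3\beta\le\mathbb E[V(x,-z)-V(x,z)]=3\,\mathbb E[z\varphi(x)]=3\,\mathbb E\langle\varphi,\rho_{i+1}\rangle.$$

It remains to check that computing $\varphi$ requires no clean example of $I_{i+1}$. This instance is used in two places.

- It supplies the tags of layer $i$. These are made of $\rho_{i+1}$-examples.
- If $i<J$, it supplies the pairs $(x,y)$ of layer $i+1$. All tags in that layer are positive, so the choice between $P$ and $N$ affects only the pair. The pair is blank for the positive oracle. By (3), it is an example of $EX_\theta(f_{i+1},\mu_{i+1})$ for the unlabeled oracle.

All other random choices, including the examples of the other instances, are independent of $I_{i+1}$. Fix them to their best values. This gives a predictor of polynomial size with average gain at least $\beta$.

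There are finitely many predictors of size at most $S$. By the minimax theorem, for each finite set of instances some mixture of predictors has gain at least $\beta$ on all of them. By compactness, one mixture works for all instances.

Draw $O(S/\beta^2)$ predictors from this mixture. By Hoeffding's inequality and a union bound, with positive probability their average is within $\beta/2$ of the mean of the mixture on each of the at most $2^S$ inputs. This average is a predictor of polynomial size with gain at least $\beta/2$ on every instance. WEAK outputs it, with the examples wired in. □

We now use WEAK to learn from $EX_\theta$. Let $\tau=k^{-c}$.

> **Learning from symmetric noise**
> **Input:** $k$, $\delta$
> **Begin**
> &emsp;$g\leftarrow0$
> &emsp;**Loop** at most $\tau^{-2}+1$ times
> &emsp;&emsp;{For $(x,y)$ from $EX_\theta$, a sign $z$ of mean $(y-\theta g(x))/2$ gives a $\rho$-example with $\rho=\theta(f-g)/2$}
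> &emsp;&emsp;run WEAK $O(\tau^{-1}\log(k/\delta))$ times on fresh examples
> &emsp;&emsp;for each output $\varphi$, estimate $\langle\varphi,f-g\rangle=\mathbb E[\varphi(x)(y/\theta-g(x))]$ within $\tau$
> &emsp;&emsp;**If** no estimate reaches $2\tau$ **then ExitLoop**
> &emsp;&emsp;choose a $\varphi$ whose estimate reaches $2\tau$
> &emsp;&emsp;$g\leftarrow g+\tau\varphi$, truncated to $[-1,1]$
> &emsp;**EndLoop**
> **End**
> **Output:** $\operatorname{sign}g$

**Lemma 3.** *Suppose that $\Pi'\in POSEX^*$. For large $k\ge n$ and every $(f,\mu)\in\Pi$ on $X_n$, this algorithm has size $\mathrm{poly}(k,1/\delta)$ and achieves error at most $1/k$ with probability at least $1-\delta$.*

*Proof.* With polynomially many examples, all estimates are accurate with probability at least $1-\delta/2$. A chosen $\varphi$ then has $\langle\varphi,f-g\rangle\ge\tau$, so the update decreases $\mathbb E(f-g)^2$ by at least $\tau^2$. There are at most $\tau^{-2}$ updates, each adding a circuit of polynomial size to $g$.

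Suppose that $err(\operatorname{sign}g)>1/k$ in some round. Then $\langle f-g,f\rangle=\mathbb E|f-g|>1/k$, so $\langle\rho,f\rangle\ge k^{-3}$ and lemma 2 applies. Each run of WEAK gives $\langle\varphi,\rho\rangle\ge\tau/2$ with probability at least $\tau/2$. In that case $\langle\varphi,f-g\rangle\ge k\tau\ge3\tau$. So the probability that the loop exits in any such round is at most $\delta/2$. □

*Proof of proposition 2.* After lemmas 1 and 3, it remains to handle unknown rates $\eta_\pm\le1/2-\gamma$. We guess them, as in [RDM06]. We have $\mathbb E[y\mid x]=af(x)+b$, where $a=1-\eta_+-\eta_-\ge2\gamma$ and $b=\eta_--\eta_+$.

Take $k\ge\max(n,1/(\gamma\epsilon))$ large enough. For a guess $(a',b')\in[2\gamma,1]\times[-1,1]$, replace $y$ by a random sign of mean $\theta(y-b')/a'$. The correct guess yields exactly $EX_\theta$. Run the algorithm above, with confidence parameter $\delta/3$, for every guess in a grid. An inverse polynomial mesh ensures that, for the nearest grid point, the whole sample is within $\delta/3$ in total variation of a sample from $EX_\theta$.

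With probability at least $1-2\delta/3$, some candidate has error at most $\gamma\epsilon$. Estimate $\mathbb E[yh(x)]$ within $\gamma\epsilon$ for every candidate $h$, with total failure probability $\delta/3$, and keep the best. By (2), its error is at most $\epsilon$. □

*Proof of theorem 1.* By (1), statement 3 implies statements 1 and 2. Each of these implies statement 4, since $PAC^*$ and $CPCN^*$ are closed under complement. Assume statement 4 and let $\Pi\in PAC^*$. The complement of $\Pi'$ is learnable from positive examples alone, so it is in $POSEX^*$. Hence $\Pi'\in POSEX^*$, and $\Pi\in CPCN^*$ by proposition 2. □

## 5 Distribution-free learning

Lemma 1 depends on the distribution, which must give weight to the next layer and supply typical examples there. An arbitrary distribution need do neither. We now build concepts for which *any* sufficiently large set of negative points is informative.

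**Definition 3.** *Let $\Gamma$ be a circuit whose input is $m+1$ words of $b$ bits. A set $W\subseteq\{0,1\}^b$ is **generated forward** by $\Gamma$ if, for all $w_1<\dots<w_m$ in $W$ and all words $w>w_m$ in lexicographic order,*

$$\Gamma(w_1,\dots,w_m,w)=1\iff w\in W.$$

*The associated concept is positive exactly on the strings $[\Gamma]w$ with $w\in W$, where $[\Gamma]$ is a self-delimiting description of $\Gamma$ of length at least $mb$. The class $\mathcal G$ consists of these concepts and the empty concepts. The class of their complements is $\overline{\mathcal G}$.*

Such a concept is represented by $\Gamma$ and the $m$ smallest elements of $W$, or all of them if there are fewer. This representation has size $O(n)$ and can be evaluated in polynomial time.

**Proposition 3.** *$\mathcal G$ is learnable from positive examples alone, with hypotheses in $\mathcal G$. Hence $\mathcal G\in POSEX$ and $\overline{\mathcal G}\in PAC$.*

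*Proof.* Output $\Gamma$ and the $m$ smallest distinct words seen. They represent

$$W'=\{w_1,\dots,w_m\}\cup\{w\in W:w>w_m\}.$$

Among any $m$ elements of $W'$, the largest is at least $w_m$, and $W'$ agrees with $W$ above $w_m$. So $\Gamma$ generates $W'$ forward. If fewer than $m$ words were seen, output their set, for which the condition is vacuous.

The hypothesis is included in the target and contains the sample. Given $\Gamma$, there are at most $2^{n+1}$ hypotheses, so $O((n+\log(1/\delta))/\epsilon)$ examples suffice. □

**Definition 4.** *A **source** over a class $\mathcal C$ is a family of circuits of size polynomial in an index $\lambda$. Each maps a random seed to a representation of some $f\in\mathcal C$ and a circuit sampling some $\mu$. Consider polynomial-size circuits which receive examples of a random $(f,\mu)$ with symmetric noise of rate $\eta=\eta(\lambda)$.*

- *The source is **$(\eta,\epsilon)$-hard** if they output a hypothesis of error at most $\epsilon$ only with negligible probability.*
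- *It is **$\eta$-unpredictable** if, given also a fresh $x\sim\mu$, their output in $[-1,1]$ has negligible correlation with $f(x)$.*

A class is *reliably learnable* ([RS88]) if it has a polynomial-time distribution-free learner whose hypotheses may abstain but are never wrong. That is, $h(x)\in\{0,f(x)\}$ always holds, and $\mu(h=0)\le\epsilon$ with probability at least $1-\delta$. Parities are reliably learnable: predict only on the span of the sample.

**Theorem 2.** *Suppose that $\overline{\mathcal G}$ is learnable from positive and unlabeled examples, possibly by a circuit learner with arbitrary hypothesis circuits. Then there is a constant $K$ such that:*

*(a) no source over a PAC learnable class is $(\eta,K\eta)$-hard, for any $\eta\ge1/\mathrm{poly}(\lambda)$;*

*(b) no source over a reliably learnable class is $\eta$-unpredictable, for any $\eta\le1/2-1/\mathrm{poly}(\lambda)$.*

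**Corollary 1.** *Suppose that for every $K$ there is a hard source as in (a), or that there is one unpredictable source as in (b). Then, in the distribution-free model,*

$$CPCN\subsetneq POSEX\subsetneq PAC,$$

*and $POSEX$ is not closed under complement.*

*Proof.* We have $\overline{\mathcal G}\in PAC\setminus POSEX$ and $\mathcal G\in POSEX$. If $\mathcal G$ were in $CPCN$, then $\overline{\mathcal G}$ would be in $CPCN\subseteq POSEX$. □

For example, decisional LPN against circuits gives a source as in (b), even if it is assumed only at a noise rate $1/2-1/\mathrm{poly}$.

The proof of theorem 2 has two parts. We extract from a hard source an object which we call a lock, and we then arrange locks in a tree. Below, $k$ is a large parameter and $D$ is a constant. The notation $k^{O(1)}$ hides an *absolute* exponent, valid for sufficiently large $k$. Polynomial size, for an adversary, allows any exponent.

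**Definition 5.** *A **lock of depth $D$** consists, for every large $k$, of:*

- *numbers $\theta,\tau\in(0,1)$ and integers $1\le t,\ell\le k$;*
- *a circuit of size at most $k$ which maps a seed and coins to a clean example of a pair $(f,\mu)$ determined by the seed;*
- *for each seed, a set of admissible hypotheses, which are circuits with values in $\{-1,0,1\}$ described by $k$ bits;*
- *a circuit FIT of size $k^{O(1)}$ which maps any list of $4kt$ examples labeled by such an $f$ to an admissible hypothesis differing from $f$ on at most a fraction $\tau/2$ of the list.*

*Say that $h$ is useful if $\theta\langle h,f\rangle\ge k^{-1/\ell}$, and that it fits $t$ points if it differs from $f$ on at most $\tau t$ of them. We require the following.*

*(L1) $\big(\theta/(2-\theta)\big)^{Dt}\ge1/k$.*

*(L2) An admissible hypothesis which is not useful fits $t$ independent points from $\mu$ with probability at most $k^{-D-1}$.*

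*(L3) Let a polynomial-size randomized circuit with values in $[-1,1]$ receive examples of $EX_\theta(f,\mu)$, for a random seed, and the points $x_1,\dots,x_\ell$ of $\ell$ further such examples. For large $k$, its correlation with the product $y_1\cdots y_\ell$ of their labels is at most $k^{-D-8}$ in absolute value.*

**Lemma 4.** *Let $K=1000D(D+1)(D+9)$. A source violating (a) or (b) yields a lock of depth $D$. It also yields a length-doubling pseudorandom generator, computed by circuits of size at most $k$ and secure against size $\mathrm{poly}(k)$.*

*Proof.* Put $\theta=1-2\eta$ and $\lambda=\lfloor k^{1/d}\rfloor$. Choose the constant $d$ so large that the finitely many polynomials in $\lambda$ needed below are at most $\sqrt k$.

The circuit FIT runs the learner for the class on the uniform distribution over the list, with accuracy $\tau/2$ and failure probability at most $1/2$. It tries several random strings and keeps the first output which is accurate on the list. There are $2^{k^{O(1)}}$ lists, so by a union bound some fixed $k^{O(1)}$ random strings work for all of them.

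*Case (a).* Put $\epsilon=K\eta$ and $\sigma=50D(D+1)\eta$, so that $\epsilon=20(D+9)\sigma$. Hardness forces $\epsilon<1/2$ for large $\lambda$, so $\eta\le\sigma\le1/4$. All hypotheses are admissible, and

$$\tau=\frac\sigma2,\qquad t=\Big\lceil\frac{8(D+1)\ln k}{\sigma}\Big\rceil,\qquad\ell=\Big\lfloor\frac{\ln k}{8\sigma}\Big\rfloor.$$

Condition (L1) holds because $(2-\theta)/\theta\le e^{6\eta}$ and $6\eta Dt\le\frac{48}{50}\ln k+1$.

A hypothesis of error at most $\sigma$ has $\theta\langle h,f\rangle\ge(1-2\sigma)^2\ge e^{-8\sigma}\ge k^{-1/\ell}$, so it is useful. Any other hypothesis fits $t$ random points with probability at most $e^{-\sigma t/8}\le k^{-D-1}$, by the Chernoff bound. This proves (L2).

For (L3), let $G$ be the circuit, and let $\omega$ consist of the seed and of the examples and coins of $G$. Define

$$T_i=\mathbb E[\,G\,y_{i+1}\cdots y_\ell\mid\omega,x_1,\dots,x_i].$$

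Then $T_\ell=G$ and $T_{i-1}=\mathbb E_{x_i,y_i}[y_iT_i]$, and we must bound $|\mathbb ET_0|$. Write $\|\cdot\|$ for the $L^2$ norm over all random choices. Let $\hat T_i$ be the empirical version of $T_i$, computed from $s=k^{2D+22}$ fresh sequences of $\ell-i$ noisy examples. Then $\|\hat T_i-T_i\|\le s^{-1/2}$.

A polynomial-size learner can output $h=\operatorname{sign}\hat T_i(x_1,\dots,x_{i-1},\cdot)$, or its negation. So, except with negligible probability $\nu$, both have error greater than $\epsilon$. Each of them then agrees with a noisy label with probability at most $1-\eta-\theta\epsilon\le1-\epsilon$. By Cauchy–Schwarz,

$$\big(\mathbb E_{x_i,y_i}[y_i\hat T_i]\big)^2\le(1-\epsilon)\,\mathbb E_{x_i}\hat T_i^2 .$$

It follows that $\|T_{i-1}\|\le\sqrt{1-\epsilon}\,\|T_i\|+2s^{-1/2}+\sqrt\nu$. Since $\epsilon\ell/2\ge(D+9)\ln k$ for large $k$,

$$|\mathbb ET_0|\le e^{-\epsilon\ell/2}+\ell\,(2s^{-1/2}+\sqrt\nu)\le k^{-D-8}.$$

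*Case (b).* By adding noise we may assume $\theta\le1/2$. Take $\ell=1$, $\tau=1/2$ and $t=4D+8$. A hypothesis is admissible if $h(x)\in\{0,f(x)\}$ everywhere. The choice of $d$ gives (L1) and $\theta\ge k^{-1/2}$. An admissible hypothesis which is not useful has $\mu(h=f)<k^{-1/2}$. It therefore fits $t$ random points with probability at most $2^tk^{-t/4}\le k^{-D-1}$, which proves (L2). Unpredictability gives (L3).

*The generator.* In both cases the source is $(\eta,\xi)$-hard for some $\xi\ge1/\mathrm{poly}(\lambda)$. In case (b) take $\xi=1/4$: a hypothesis can be tested on noisy examples and used as a predictor when it passes.

Consider the function which maps a seed and coins to a long list of noisy examples. It returns $\bot$ instead if the empirical correlation of the labels with $f$ is below $\theta(1-\xi)$. For a suitable polynomial length, with probability at least $1-2^{-\lambda}$, the concept $f'$ of every seed has empirical correlation within $\theta\xi$ of $\theta\langle f,f'\rangle$. The value is then not $\bot$, and every preimage gives a concept of error at most $\xi$.

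So this function is one-way against circuits. By the black-box construction of [HILL99], every one-way function yields a pseudorandom generator. A seed length equal to a small power of $k$ gives the size bound. □

The next lemma extends (3) to a group of examples which are all clean together. The *error pattern* of a list of labeled examples is the vector of the products $y\,f(x)$.

**Lemma 5.** *Assume (L1). There is a distribution $Q$ on $\{-1,1\}^{Dt}$ with the following property. Let $0\le q\le1/k$. Given $Dt$ independent examples from oracles $EX_\theta$, possibly with different targets, one can relabel them, without knowing the targets, so that the error pattern is independent of the points and has law $q\Delta+(1-q)Q$. Here $\Delta$ is the point mass at $(1,\dots,1)$.*

*Proof.* Let $Q_S$ be the law of the pattern after the labels at the positions in $S$ are replaced by fair coins. Give $S$ the weight $(1-\theta)^{|S|}$. Let $a_0$ and $a_1$ be the total weights of the sets of even and odd size, and let $Q_0$ and $Q_1$ be the corresponding weighted averages of the $Q_S$. Both can be produced by relabeling.

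By (3), $\theta\cdot\text{clean}=EX_\theta-(1-\theta)\cdot\text{blank}$. Taking the product over all positions gives

$$\theta^{Dt}\Delta=a_0Q_0-a_1Q_1.$$

Thus $Q_0=q_0\Delta+(1-q_0)Q_1$, where $q_0=\theta^{Dt}/a_0\ge(\theta/(2-\theta))^{Dt}\ge1/k$. Take $Q=Q_1$, and use $Q_0$ with probability $q/q_0$ and $Q_1$ otherwise. □

We now construct the target. Take a complete $k$-ary tree of depth $D\ge3$, and number its nodes $1,\dots,R$ in postorder. Each node comes after its descendants and after everything to its left.

We use keys which can be computed forward only ([GGM86], [Blu94]). From the generator and a random master key $\kappa_0$, one obtains keys $\kappa_v$ of $k^2$ bits and strings $s_v$ of $k^9$ bits, for $1\le v\le R$, with two properties.

- For $u>v$, both $\kappa_u$ and $s_u$ are computable from $\kappa_v$ in size $k^{O(1)}$.
- For each $v\ge1$, polynomial-size circuits distinguish $(\kappa_v,s_v)$ from $(\kappa_v,\text{uniform})$ only with negligible advantage.

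Concretely, $s_v$ is a pseudorandom expansion of the $v$-th leaf of the binary tree of [GGM86], and $\kappa_v$ lists the seeds of the right siblings along the path to that leaf.

Let $H$ be a random polynomial of degree at most $2k$ over the field with $2^{k^9}$ elements. Node $v$ uses $s_v\oplus H(v)$ as its coins. For every fixed $\kappa_0$, the coins of any $2k+1$ nodes are thus independent and uniform.

An **internal node** $v$ draws a seed of the lock, which defines $(f_v,\mu_v)$. It then builds a *box* $B_v$. For each bit $\beta\in\{-1,1\}$ of $\kappa_v$, the box contains $k^4$ blocks

$$(x_1,\dots,x_\ell,\ \beta y_1\cdots y_\ell),$$

each made from fresh examples of $EX_\theta(f_v,\mu_v)$.

A **leaf** $r$ draws a type. It is *marked* with probability $p=1/(3k)$, a *twin* with probability $p$, and a *decoy* otherwise. For each of its $D$ ancestors $v$, it draws $t$ points from $\mu_v$ and labels them by $f_v$. A decoy then multiplies these $Dt$ labels by a pattern drawn from $Q$. The word $w_r$ consists of the number $r$, the boxes of the ancestors and the $Dt$ labeled points.

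Let $W=\{w_r: r\text{ is marked}\}$.

**Lemma 6.** *There is a circuit $\Gamma$ of size $k^{O(1)}$, depending on $H$ but not on $\kappa_0$, such that with probability $1-o(1/k)$ the set $W$ is generated forward by $\Gamma$ and the fraction of marked leaves lies in $[p/2,1/2]$.*

*Proof.* Fix $\kappa_0$. By Chebyshev's inequality, the fraction of marked leaves is out of range with probability $O(k^{1-D})$. We exclude two more events.

The first is that, at some internal node $v$, an admissible hypothesis which is not useful fits the points drawn from $\mu_v$ by $2k$ different leaves. Condition on the coins of $v$ and apply (L2). A union bound over nodes, hypotheses and sets of leaves bounds its probability by

$$k^D\cdot2^k\cdot k^{2kD}\cdot k^{-2k(D+1)}=o(1/k).$$

The second is that some useful hypothesis $h$ decodes some box incorrectly. To decode a bit $\beta$, multiply the sign of each of its blocks by $h(x_1)\cdots h(x_\ell)$, and take the sign of the sum. Each term has mean $\beta(\theta\langle h,f_v\rangle)^\ell$, of absolute value at least $1/k$. By Hoeffding's inequality, this event has probability at most $k^D2^kk^2e^{-k^2/3}=o(1/k)$.

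Suppose that neither event occurs. Let $m=4Dk^2$, let $w_1<\dots<w_m$ belong to $W$, and let $r$ be the leaf of $w_m$. The leaves up to $r$ are partitioned into at most $Dk$ subtrees: the leaf $r$ itself, and the subtrees rooted at the left siblings of $r$ and of its ancestors. One of them contains at least $4k$ of the given words. Its root $v$ is internal, and $v<r$.

The circuit $\Gamma$ applies FIT to the $4kt$ examples of $f_v$ contained in $4k$ of these words. They are correctly labeled, since the leaves are marked. By Markov's inequality, the resulting hypothesis fits the points of at least $2k$ leaves. It is therefore useful, and $\Gamma$ recovers $\kappa_v$ from $B_v$.

Now let $w>w_m$. If $w$ does not begin with the number $r'$ of a leaf, $\Gamma$ rejects. Otherwise $r'\ge r>v$, and the ancestors of $r'$ also come after $v$. From $\kappa_v$ and $H$, the circuit recomputes the type of $r'$ and the word $w_{r'}$. It accepts if $r'$ is marked and $w=w_{r'}$. □

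*Proof of theorem 2.* The strings $[\Gamma]w_r$ have length $k^{O(1)}$, with an exponent that depends neither on $D$ nor on the source. Let $A$ be the assumed learner at this length, with $\epsilon=\delta=1/(120k)$ and its running time clocked. Running $A$ and computing its score takes at most $k^c$ oracle calls, where the integer $c\ge1$ depends only on the learner.

Put $D=2c+4$, and take $K$ from lemma 4. Suppose that some source violates (a) or (b), and carry out the construction above.

The target is negative exactly on the strings $[\Gamma]w$ with $w\in W$. The distribution is uniform on the $k^D$ strings $[\Gamma]w_r$. By lemma 6 and proposition 1, averaging over $\kappa_0$ and $H$,

$$\mathbb EV\ge\frac1{12k}-o(1/k).\tag{4}$$

We implement the oracles as follows. Assign $k$ random leaves to each call, drawing all these leaves without replacement. An unlabeled call shows its first leaf. A positive call shows its first unmarked leaf, or a default string if there is none. This changes $\mathbb EV$ by $o(1/k)$, since draws with replacement collide with probability at most $k^{2c+2-D}=k^{-2}$. Each leaf is now used at most once.

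For $0\le v\le R$, let $E_v$ be this experiment with two changes. The nodes $u\le v$ use fresh uniform coins, and in their boxes the sign of every block is replaced by a fair coin. Thus (4) holds in $E_0$. We pass from $E_{v-1}$ to $E_v$ in two steps.

*First step: make the coins of $v$ uniform.* In $E_{v-1}$, no node before $v$ uses any key. So the whole experiment can be run from $(\kappa_v,s_v)$ by a polynomial-size circuit. Replacing $s_v$ by a uniform string changes $\mathbb EV$ by a negligible amount.

*Second step, for internal $v$: erase the box.* The seed of $(f_v,\mu_v)$ is now uniform and independent of the keys, of $H$ and of the coins of the other nodes. It is used only in $B_v$ and in the leaves below $v$. We claim that the experiment can be run with access to this pair only through $EX_\theta(f_v,\mu_v)$.

This is clear for the box. The leaves below $v$ precede $v$, so their coins are fresh and no box contains information about their types.

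- If such a leaf is shown by an unlabeled call, its error pattern has law $q\Delta+(1-q)Q$ with $q=2p$.
- If it is examined by a positive call, it is skipped with probability $p$, and nothing about it is shown. Otherwise its pattern has the same form, with $q=p/(1-p)$.

In both cases $q\le1/k$, so lemma 5 produces the word from noisy examples. The simulator generates the noisy examples of the other ancestors itself. This proves the claim.

Now replace the signs of the $k^6$ blocks of $B_v$ by fair coins, one at a time. Let $V(z)$ be the score when the current block has sign $z$. The replacement changes the expected score by

$$\tfrac12\,\big|\mathbb E\big[\beta\,(V(1)-V(-1))\,y_1\cdots y_\ell\big]\big|\le\tfrac32k^{-D-8},$$

by the claim and (L3).

These bounds hold for all steps simultaneously when $k$ is large, since a circuit family may select the worst step for each $k$. There are polynomially many nodes, and at most $k^D$ internal ones. So the expected scores of $E_0$ and $E_R$ differ by $O(k^{-2})$.

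In $E_R$ all coins are fresh. Fix $H$ and the data of the internal nodes. Up to $o(1/k)$ in total variation, each call now returns an independent uniform leaf with freshly drawn points and pattern. The pattern has law $2p\Delta+(1-2p)Q$ for the unlabeled oracle, and $(p\Delta+(1-2p)Q)/(1-p)$ for the positive oracle. The first law is at most twice the second. By proposition 1, $\mathbb EV\le o(1/k)$ in $E_R$. This contradicts (4) for large $k$. □

## 6 Conclusion

For a single problem, noise-free positive examples may be much more helpful than noisy labels. For all problems taken together, and for circuit learners, the distinction disappears: negative examples can always be dispensed with exactly when noise can always be tolerated. In the distribution-free model, one class inherits the average-case difficulty of small noise from every PAC learnable class.

Whether $POSEX=PAC$ implies $CPCN=PAC$ for distribution-free uniform learners remains open. Theorem 2 falls short of this implication in two ways. It concerns average-case hardness of samplable sources against circuits, and for general classes it reaches error $K\eta$ only. It also does not address the specific conjecture of [Den98] on complements of lattices.
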